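# ON THE IDENTIFICATION OF ACTIVE CONSTRAINTS BY EXACT PENALTY SUBPROBLEMS: THE SERIES–PARALLEL CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under linear independence and strict complementarity, Fletcher's QL subproblem identifies the active constraints of a nonlinear program once the penalty parameter is large enough. We ask what happens without linear independence when the parameter is only just large enough. For inequality constrained problems, with vanishing perturbations of the right-hand side allowed, every asymptotically stationary sequence converging to a given Kuhn–Tucker point identifies the active set precisely when the parameter lies in an explicit, possibly empty, interval. Assume the Mangasarian–Fromovitz condition and strict complementarity. For an $\ell_p$ penalty with $p<\infty$, some scaling of the constraints makes this interval nonempty. The main result is that, for $1<p<\infty$, it is nonempty for every scaling if and only if the multiplier set is, up to scaling, the unit flow polytope of a series–parallel network. No other norm admits a larger class. The same condition decides whether identifying the optimal face is equivalent to the vanishing of the projected gradient, which corrects a corollary of Burke [3]. Finally, for Lipschitz derivatives, bounded Hessian approximations and exactly solved subproblems, the results apply to every run of Fletcher's algorithm that converges to the point, even if the trust region remains active.

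**Key words.** active constraints, exact penalty function, linear independence condition, series–parallel network, trust region

**AMS(MOS) subject classifications.** 90C30, 90C55, 65K05

## 1. Introduction

We study the identification of active constraints for the problem

$$\text{NLP:}\qquad \text{minimize } f(x)\quad\text{subject to}\quad g_i(x)\le 0,\quad i=1,\dots,m,$$

where $f$ and $g=(g_1,\dots,g_m)^T$ are continuously differentiable on $\mathbb R^n$. Throughout, $\bar x$ is a Kuhn–Tucker point whose active set $I:=\{i:g_i(\bar x)=0\}$ is nonempty. Equality constraints are not considered.

The QL algorithm of Fletcher [9] minimizes a model of the exact penalty function

$$P_\alpha(x):=f(x)+\alpha\operatorname{dist}(g(x)|K),\qquad K:=\mathbb R^m_-,$$

in which $g$ is linearized. The linearized constraints that are active or violated at the solution give an estimate of $I$. Burke [3] allows any norm in the distance function. He shows that the estimate is eventually correct if strict complementarity and the linear independence (LI) condition hold and the trust region is eventually inactive. He also argues that a first-order theory can hardly do without LI.

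Later results on exact identification by such subproblems retain LI and ask that $\alpha$ be sufficiently large; see Oberlin and Wright [14] and Curtis, Robinson, and Zebiane [6, Thm. 3.3]. Under the Mangasarian–Fromovitz constraint qualification (MFCQ) alone, the estimate is only known to contain the support of some multiplier [3], [12], [14]. All of $I$ can be recovered without LI when the constraints are linear [4], or by comparing constraint values with a threshold derived from an error bound [8], [14].

Our question is whether the penalty parameter can take the place of LI. The subproblem only produces multipliers of dual norm at most $\alpha$. A small $\alpha$ may therefore force the multiplier to spread over all the active constraints. This leads to an interval of good parameters, which we call the *window*. Inside the window identification needs no second-order condition, error bound or threshold, and $\bar x$ need not be isolated. When LI fails the window is narrow: for an $\ell_p$ penalty the ratio of its endpoints is at most $2^{1/p}$.

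The window depends on the norm and on the units in which the constraints are measured. Our main result, Theorem 5.1, determines when its existence is independent of the units. Together with Theorem 5.2 it gives the following classification under the MFCQ and strict complementarity.

| Penalty norm | The window is nonempty for every scaling if and only if the multipliers are the scaled unit flows of |
|---|---|
| $\ell_\infty$ | a single path (this is LI) |
| $\ell_1$ | a parallel composition of paths |
| $\ell_p$, $1<p<\infty$ | a series–parallel network |

No norm goes beyond the last line. No network is assumed in the data; its existence is part of the conclusion.

The last line also answers a question that does not involve penalties. In [3, Def. 5.1] an index set may identify the negative gradient as a normal vector, identify the optimal face, or strongly identify that face. Theorem 6.3 of [3] determines when the second and third notions agree. We show that the first and second agree exactly in the series–parallel case. Consequently [3, Cor. 6.1.1], which is stated without such a restriction, holds in that case and in no other.

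Among networks, the series–parallel ones are those in which the direction of each current is independent of the resistances (Duffin [7]), and those immune to the Braess paradox (Milchtaich [13]). Theorem 5.1 is an analogue of these facts for arbitrary systems of constraint gradients. Its proof uses Gurvich's characterization of read-once Boolean functions [10], [11].

The subproblem is described in §2 and the window in §3. Series–parallel multiplier sets are introduced in §4, and the classification is proved in §5. In §6 the results are applied to the QL algorithm and to a relaxed SQP subproblem. There we also remove, for the customary radius update, the hypothesis that the trust region becomes inactive, a possibility raised at the end of [3, §7].

We write $\|\cdot\|$ for the norm on $\mathbb R^m$ that defines $\operatorname{dist}(\cdot|K)$, and $|\cdot|$ for a norm on $\mathbb R^n$. Their duals are $\|\cdot\|_*$ and $|\cdot|_*$. The exponent conjugate to $p$ is $q$, and $\mathbb R^I$ is the space of vectors in $\mathbb R^m$ with support in $I$. Set

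$$a_i:=\nabla g_i(\bar x),\qquad b:=-\nabla f(\bar x),$$

$$M:=\Big\{u\in\mathbb R^I:\sum_{i\in I}u_ia_i=b\Big\},\qquad \Lambda:=M\cap\mathbb R^m_+ .$$

Thus $\Lambda$ is the set of multipliers. A multiplier is *strict* if $u_i>0$ for all $i\in I$. For $J\subset I$ let $N_J$ be the convex cone generated by $\{a_i:i\in J\}$, and let $N:=N_I$. The point $\bar x$ is *nondegenerate* if $b\in\operatorname{ri}N$. This is equivalent to strict complementarity, that is, to the existence of a strict multiplier [4, Lem. 3.2]. The MFCQ holds if some $d$ satisfies $a_i^Td>0$ for all $i\in I$. The LI condition holds if the $a_i$, $i\in I$, are linearly independent. Standard facts of convex analysis are taken from [16].

## 2. The subproblem and its active set

Given $x$, a symmetric matrix $H$, a radius $\delta$, and a perturbation $r\in\mathbb R^m$, the QL subproblem is

$$\min_{|y-x|\le\delta}\ \nabla f(x)^T(y-x)+\tfrac12(y-x)^TH(y-x)+\alpha\operatorname{dist}(z|K),\tag{2.1}$$

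where

$$z:=g(x)+g'(x)(y-x)-r .$$

As in [3], the vector $r$ accounts for inexactness. Since

$$\operatorname{dist}(z|K)=\max\{u^Tz:u\ge0,\ \|u\|_*\le1\},\tag{2.2}$$

the subdifferential of $\alpha\operatorname{dist}(\cdot|K)$ at $z$ is

$$U_\alpha(z):=\{u\ge0:\|u\|_*\le\alpha,\ u^Tz=\alpha\operatorname{dist}(z|K)\}.$$

Let $\pi(z)$ be a point of $K$ nearest to $z$, and define

$$A(z):=\{i:\pi_i(z)=0\}.$$

For an $\ell_p$ norm we take $\pi(z)=\min\{z,0\}$, so that $A(z)=\{i:z_i\ge0\}$. In general, $A(z)$ is the active set at $y$ of the linearization

$$L\Omega(x,\hat r):=\{y':g(x)+g'(x)(y'-x)\le\hat r\}$$

of [3], with $\hat r:=r+z-\pi(z)$.

**LEMMA 2.1.** *If $u\in U_\alpha(z)$, then $\operatorname{supp}u\subset A(z)$. If $z$ is sufficiently close to $g(\bar x)$, then $A(z)\subset I$.*

*Proof.* With $\pi=\pi(z)$ we have

$$\alpha\|z-\pi\|=u^T\pi+u^T(z-\pi)\le u^T\pi+\alpha\|z-\pi\| .$$

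Hence $u^T\pi\ge0$. Since $u\ge0\ge\pi$, every product $u_i\pi_i$ vanishes. For the second statement, $\|z-\pi(z)\|\le\|z-g(\bar x)\|$, so $\pi(z)\to g(\bar x)$ as $z\to g(\bar x)$. □

For a sequence $(x^k,r^k,y^k)$ we write $z^k$ for the corresponding value of $z$, and $A^k:=A(z^k)$.

**DEFINITION 2.1.** A sequence $(x^k,r^k,y^k)\to(\bar x,0,\bar x)$ is *$\alpha$-stationary* if there are $u^k\in U_\alpha(z^k)$ with

$$\nabla f(x^k)+g'(x^k)^Tu^k\to0 .$$

This holds if $y^k$ is stationary for (2.1), the matrices $H_k$ are bounded, and the trust region is eventually inactive. Vanishing errors in $\nabla f(x^k)$ are also allowed. For fixed $\alpha$, the definition thus covers those sequences of [3, Thm. 7.2] that converge to $(\bar x,0,\bar x)$.

## 3. The penalty window

**DEFINITION 3.1.** The *window* at $\bar x$ is the interval $[\bar\alpha,\hat\alpha)$, where

$$\bar\alpha:=\min\{\|u\|_*:u\in\Lambda\},\qquad \hat\alpha:=\min\{\|u\|_*:u\in\Lambda,\ u\text{ not strict}\},$$

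and $\min\emptyset=+\infty$.

The number $\bar\alpha$ is the usual threshold for $\bar x$ to be stationary for $P_\alpha$. Both minima are taken over closed sets. Hence *the window is nonempty if and only if every multiplier of least dual norm is strict*. At a nondegenerate point satisfying LI, the window is $[\bar\alpha,\infty)$.

**THEOREM 3.1.** *Let $\alpha>0$. An index set $J$ equals $A^k$ for infinitely many $k$ along some $\alpha$-stationary sequence if and only if*

$$\operatorname{supp}u\subset J\subset I\quad\text{for some }u\in\Lambda\text{ with }\|u\|_*\le\alpha.\tag{3.1}$$

*Consequently, $\alpha$-stationary sequences exist if and only if $\alpha\ge\bar\alpha$. In that case, all of them satisfy $A^k=I$ for large $k$ if and only if $\alpha<\hat\alpha$.*

*Proof.* Suppose that $A^k=J$ along a subsequence. By Lemma 2.1, $\operatorname{supp}u^k\subset J\subset I$ along it. Since $\|u^k\|_*\le\alpha$, these vectors have a cluster point $u$, and $u$ satisfies (3.1).

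Conversely, for $J\subset I$ define

$$x^k=y^k=\bar x,\qquad r^k_i=1/k\ \text{ for } i\in I\setminus J,\qquad r^k_i=0\ \text{ otherwise}.\tag{3.2}$$

Then $z^k=g(\bar x)-r^k\in K$ and $A^k=J$. If $u$ satisfies (3.1), then $u^Tz^k=0$, so $u\in U_\alpha(z^k)$ and the sequence is $\alpha$-stationary. The remaining statements follow because there are finitely many index sets. □

*Remarks.* (1) The compactness argument is that of [3, Lem. 6.1] and [12, Thm. 2.2]. What matters here is that the limit retains the bound $\alpha$.

(2) The failure for $\alpha\ge\hat\alpha$ also occurs with $r=0$, for a convex problem having the same first-order data at $\bar x$. Take $\bar x=0$, and choose $u\in\Lambda$ and $j\in I$ with $\|u\|_*\le\alpha$ and $u_j=0$. Replace $f$ and $g$ by their linearizations at $0$, then add $\frac12\|x\|_2^2$ to $f$ and $\|x\|_2^2$ to $g_j$. Let $H$ be the identity and $0<|x|<\delta$. Then $y=0$ is the unique solution of (2.1), with multiplier $u$. It has $z\in K$ and $z_j=-\|x\|_2^2$, so $j\notin A(z)$.

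The next result explains why the window is not seen by an analysis that takes $\alpha$ sufficiently large.

**PROPOSITION 3.1.** *If LI fails and the penalty norm is $\ell_p$, $1\le p\le\infty$, then $\hat\alpha\le2^{1/p}\bar\alpha$. The constant is best possible.*

*Proof.* Let $u$ be a multiplier of least $\ell_q$ norm. If $u$ is not strict, then $\hat\alpha=\bar\alpha$. Otherwise choose $v\in\mathbb R^I\setminus\{0\}$ with $\sum v_ia_i=0$. After multiplying $v$ by a nonzero scalar, the numbers $t_i:=v_i/u_i$ lie in $[-1,1]$ and one of them is $-1$. Then $u+v$ is a multiplier that is not strict.

For $q=\infty$ we have $\|u+v\|_\infty\le2\|u\|_\infty$. For $q<\infty$, the optimality of $u$ gives $\sum u_i^qt_i=0$. Since $(1+t)^q\le2^{q-1}(1+t)$ on $[-1,1]$,

$$\|u+v\|_q^q=\sum_{i\in I}u_i^q(1+t_i)^q\le2^{q-1}\|u\|_q^q .$$

This proves the bound. If $I=\{1,2\}$ and $a_1=a_2=b\ne0$, then $\bar\alpha=2^{-1/p}$ and $\hat\alpha=1$. □

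A *scaling* replaces $g$ by $Dg$, where $D=\operatorname{diag}(\sigma_1,\dots,\sigma_m)$ with all $\sigma_i>0$. It changes neither the feasible region nor $I$, and it replaces $\Lambda$ by $D^{-1}\Lambda$.

**PROPOSITION 3.2.** *Let $\bar x$ be nondegenerate and satisfy the MFCQ, and let the penalty norm be $\ell_p$ with $1\le p<\infty$. Then the scalings for which the window is nonempty form a nonempty open set.*

*Proof.* If each $\sigma_i$ changes by a factor in $[1/\lambda,\lambda]$, then so do $\bar\alpha$ and $\hat\alpha$. This gives openness.

Let $u^0$ be a strict multiplier, and choose $d$ with $\beta_i:=a_i^Td>0$ for $i\in I$. Set $\sigma_i:=(u_i^0)^{1/p}\beta_i^{-1/q}$ for $i\in I$, and $\sigma_i:=1$ otherwise. For $u\in\Lambda$, Hölder's inequality gives

$$0<b^Td=\sum_{i\in I}(\sigma_i\beta_i)(u_i/\sigma_i)\le\|D\beta\|_p\,\|D^{-1}u\|_q .$$

Here $\sigma_i\beta_i=(u_i^0\beta_i)^{1/p}$ and $u^0_i/\sigma_i=(u_i^0\beta_i)^{1/q}$. Thus equality holds exactly when $u$ is a multiple of $u^0$, that is, when $u=u^0$. Hence $D^{-1}u^0$ is the only scaled multiplier of least norm. □

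For $p=1$ this scaling weights each constraint by its multiplier, much as in Powell's merit function [15]. It requires knowledge of the solution. We therefore ask when the window exists however the constraints have been scaled.

## 4. Series–parallel multiplier sets

A *series–parallel network* is a directed network with a source and a sink, built from single arcs by two operations. Series composition identifies the sink of $G_1$ with the source of $G_2$. Parallel composition identifies the two sources and the two sinks.

Let $\Phi(G)$ be the set of nonnegative flows of value one in $G$. It is the convex hull of the indicator vectors of the paths from source to sink. For a single arc it is $\{1\}$. For series and parallel compositions it is, respectively,

$$\Phi(G_1)\times\Phi(G_2)\quad\text{and}\quad\{(\theta\phi^1,(1-\theta)\phi^2):0\le\theta\le1,\ \phi^j\in\Phi(G_j)\}.\tag{4.1}$$

**DEFINITION 4.1.** The set $\Lambda$ is *series–parallel* if there are a series–parallel network $G$ with arc set $I$ and numbers $c_i>0$ such that

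$$\Lambda=\{(c_i\phi_i)_{i\in I}:\phi\in\Phi(G)\}.$$

*Examples.* (1) At a nondegenerate point, LI means that $G$ is a single path. The systems of [3, Thm. 6.3], whose gradients are independent apart from positive multiples, give bundles of parallel arcs placed in series.

(2) Minimize $t$ subject to $\pm h_j(x)-t\le0$, $j=1,\dots,s$, where $s\ge2$. Consider a solution at which $h=0$ and $h'$ has rank $s$. No two constraint gradients are parallel, and LI fails. The multipliers are given by $u_j^+=u_j^-\ge0$ and $\sum_j(u_j^++u_j^-)=1$. Thus $G$ consists of $s$ parallel paths of length two. The $\ell_p$ window is $[(2s)^{-1/p},(2s-2)^{-1/p})$.

(3) Every series–parallel network occurs. Use a variable $x_v$ for each node, with $x_{\rm sink}=0$, and minimize $-x_{\rm source}$ subject to $x_v-x_w\le0$ for each arc $(v,w)$. At the origin, $\Lambda=\Phi(G)$. Terms of higher order may be added freely.

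Call $v\in M$ *basic* if the vectors $a_i$, $i\in\operatorname{supp}v$, are linearly independent. A basic $v$ is the only element of $M$ whose support lies in $\operatorname{supp}v$.

**LEMMA 4.1.** *Let $\bar x$ be nondegenerate. Every basic element of $M$ is nonnegative if and only if*

$$J\subset I\ \text{ and }\ N_J\cap\operatorname{ri}N\ne\emptyset\quad\Longrightarrow\quad b\in N_J.\tag{4.2}$$

*Proof.* ($\Longleftarrow$) Let $v$ be basic and $J:=\{i:v_i>0\}$. Then

$$\sum_{i\in J}v_ia_i=b+\sum_{v_i<0}(-v_i)a_i\in\operatorname{ri}N+N\subset\operatorname{ri}N .$$

By (4.2) some multiplier has support in $J$. It must equal $v$, so $v\ge0$.

($\Longrightarrow$) Let $h\in N_J\cap\operatorname{ri}N$. For small $\varepsilon>0$ we have $h-\varepsilon b\in N$. Expanding $\varepsilon b=h-(h-\varepsilon b)$ in the generators yields $u\in M$ with $u_i\le0$ for $i\notin J$. Apply Carathéodory's theorem to the vectors $\operatorname{sgn}(u_i)a_i$, $i\in\operatorname{supp}u$. This gives a basic $v\in M$ whose nonzero components have the signs of the corresponding components of $u$. Since $v\ge0$, its support lies in $J$. Hence $b\in N_J$. □

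**THEOREM 4.1.** *Let $\bar x$ be nondegenerate and satisfy the MFCQ. If every basic element of $M$ is nonnegative, then $\Lambda$ is series–parallel.*

The proof is given in Appendix A. The converse is contained in Theorem 5.1.

## 5. Identification for every scaling

We first recall some notions from [3]. Call a sequence $(x^k,r^k,y^k)\to(\bar x,0,\bar x)$ *admissible* if $y^k\in L\Omega(x^k,r^k)$ for all $k$. Its *projected gradients* are the Euclidean projections of $-\nabla f(x^k)$ onto the tangent cones to $L\Omega(x^k,r^k)$ at $y^k$. A set $J\subset I$ *identifies the optimal face* if imposing the constraints in $J$ as equations gives the same face of $L\Omega(\bar x,0)$ as imposing all those in $I$. We use two results.

(B1) A set $J\subset I$ identifies the optimal face if and only if $N_J\cap\operatorname{ri}N\neq\emptyset$ [3, Thm. 5.1(1)].

(B2) Under the MFCQ, the projected gradients of an admissible sequence tend to zero if and only if $b\in N_{A^k}$ for all large $k$ [3, Thm. 6.1].

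**THEOREM 5.1.** *Let $\bar x$ be nondegenerate and satisfy the MFCQ. The following are equivalent.*

(a) *$\Lambda$ is series–parallel.*

(b) *For every $p\in(1,\infty)$ and every scaling, the $\ell_p$ window is nonempty.*

(c) *There is a norm on $\mathbb R^m$ whose window is nonempty for every scaling.*

(d) *Every basic element of $M$ is nonnegative.*

(e) *Every $J\subset I$ that identifies the optimal face satisfies $b\in N_J$.*

(f) *Along every admissible sequence, $A^k$ identifies the optimal face for all large $k$ if and only if the projected gradients tend to zero.*

*Proof.* (a) $\Rightarrow$ (b). With $w_i:=(c_i/\sigma_i)^q$, the scaled multipliers of least norm correspond to the minimizers of $\sum w_i\phi_i^q$ over $\Phi(G)$. We show by induction on $G$ that every minimizer is positive on all arcs.

This is clear for a single arc. For a series composition the problem separates, by (4.1). For a parallel composition, let $E_1,E_2>0$ be the optimal values for the two parts. The optimal $\theta$ minimizes $\theta^qE_1+(1-\theta)^qE_2$ on $[0,1]$. Since $q>1$, the derivative is negative at $0$ and positive at $1$, so $0<\theta<1$. Then $\phi^1$ and $\phi^2$ must be minimizers for $G_1$ and $G_2$, and the induction hypothesis applies.

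(b) $\Rightarrow$ (c) is immediate.

(c) $\Rightarrow$ (d). Let $v\in M$ be basic, with support $S$. For $\varepsilon\in(0,1)$, let $D_\varepsilon$ be the scaling with $\sigma_i=1$ on $S$ and $\sigma_i=\varepsilon$ elsewhere. Let $u^\varepsilon$ minimize $\|D_\varepsilon^{-1}u\|_*$ over $\Lambda$. By (c) it is strict. It is therefore a local minimizer over $M$, and by convexity a global one. Hence

$$\|D_\varepsilon^{-1}u^\varepsilon\|_*\le\|D_\varepsilon^{-1}v\|_*=\|v\|_* .$$

Thus $u^\varepsilon$ is bounded and $u^\varepsilon_i=O(\varepsilon)$ for $i\notin S$. A cluster point as $\varepsilon\downarrow0$ is a multiplier with support in $S$, so it equals $v$. Therefore $v\ge0$.

(d) $\Rightarrow$ (a) is Theorem 4.1.

(d) $\Leftrightarrow$ (e) follows from Lemma 4.1 and (B1).

(e) $\Leftrightarrow$ (f). Since $b\in\operatorname{ri}N$, every $J\subset I$ with $b\in N_J$ identifies the optimal face, by (B1). Under (e) the two properties coincide, and (f) follows from (B2). If (e) fails for $J$, then (3.2) is an admissible sequence with $A^k=J$. It identifies the optimal face, while by (B2) its projected gradients do not tend to zero. □

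*Remarks.* (1) Statement (f) is the conclusion of [3, Cor. 6.1.1], whose "only if" part is therefore false in general. For example, take $g(x)=(x_1,x_2,x_1+x_2)^T$, $f(x)=-x_1-2x_2$, and $\bar x=0$. The set $J=\{3\}$ identifies the optimal face, but along (3.2) every projected gradient equals $(-\frac12,\frac12)^T$. Theorems 6.1 and 6.2 of [3] are not affected.

(2) The step from (c) to (d) is suggested by the familiar relation between weighted least squares solutions and basic solutions; see [1]. For the problems of Example (3) with $p=2$, the least norm multiplier is an electrical current, and (b) reflects Duffin's theorem [7].

The $\ell_1$ and $\ell_\infty$ penalties reach smaller classes.

**THEOREM 5.2.** *Let $\bar x$ be nondegenerate and satisfy the MFCQ.*

(1) *The $\ell_\infty$ window is nonempty for some scaling, or equivalently for every scaling, if and only if LI holds.*

(2) *The $\ell_1$ window is nonempty for every scaling if and only if $\Lambda$ is series–parallel with $G$ a parallel composition of one or more paths.*

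*Proof.* (1) Under LI we have $\hat\alpha=\infty$. Otherwise Proposition 3.1 gives $\hat\alpha=\bar\alpha$.

(2) By Theorem 5.1 we may assume that $\Lambda$ is series–parallel. The scaled multipliers of least norm correspond to the minimizers of $\max_i\phi_i/\gamma_i$ over $\Phi(G)$. Here the capacities $\gamma_i:=\sigma_i/c_i$ are arbitrary positive numbers.

Suppose that $G$ is a parallel composition of paths. The unique minimizer divides the flow among the paths in proportion to their least capacities, so it is positive.

Otherwise, some step in the construction of $G$ puts a network $G_1$ in series, in either order, with a network $G_2$ that is not a single path. Give the arcs of $G_2$ capacity $m$ and all other arcs capacity $1$. Let $\phi$ be a minimizer, with value $\tau$. The same amount $\theta$ flows through $G_1$ and $G_2$. Since $G_1$ has at most $m$ arcs, each carrying at most $\tau$, we have $\theta\le m\tau$. Reroute the flow in $G_2$ along a single path. The result is again a minimizer, and it vanishes on some arc. Hence the window is empty for this scaling. □

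## 6. Application to existing algorithms

In this section $\nabla f$ and $g'$ are Lipschitz continuous near $\bar x$, the symmetric matrices $H_k$ are bounded, and $r^k=0$.

### 6.1. The QL algorithm

In nonsmooth composite optimization the trust region can remain active at every iteration, as Yuan [17] has shown. We prove that this does not obstruct identification when the radius is updated in the customary way. Define

$$L_k(y):=f(x^k)+\nabla f(x^k)^T(y-x^k)+\alpha\operatorname{dist}\big(g(x^k)+g'(x^k)(y-x^k)\,\big|\,K\big),$$

$$\varphi_k(y):=L_k(y)+\tfrac12(y-x^k)^TH_k(y-x^k).$$

(0) Choose $x^0$, $\delta_0>0$, and a fixed $\alpha>0$.

(1) Let $y^k$ be a global minimizer of $\varphi_k$ subject to $|y-x^k|\le\delta_k$. Set $s_k:=|y^k-x^k|$ and $\Delta_k:=P_\alpha(x^k)-\varphi_k(y^k)$. Stop if $\Delta_k=0$.

(2) Set $\rho_k:=(P_\alpha(x^k)-P_\alpha(y^k))/\Delta_k$. Let $x^{k+1}:=y^k$ if $\rho_k>0$, and $x^{k+1}:=x^k$ otherwise.

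(3) If $\rho_k<\frac14$, set $\delta_{k+1}:=s_k/4$. If $\rho_k>\frac34$ and $s_k=\delta_k$, set $\delta_{k+1}:=2\delta_k$. Otherwise set $\delta_{k+1}:=\delta_k$. Return to (1).

**THEOREM 6.1.** *Under the assumptions of this section, suppose that the algorithm generates an infinite sequence $x^k\to\bar x$. Then $s_k\to0$, and there are $u^k\in U_\alpha(z^k)$ with*

$$\nabla f(x^k)+g'(x^k)^Tu^k=O(s_k).\tag{6.1}$$

*In particular, $(x^k,0,y^k)$ is $\alpha$-stationary. If $\alpha<\hat\alpha$, then $A^k=I$ for all large $k$.*

*Proof.* Call iteration $k$ *doubling* if $\delta_{k+1}=2\delta_k$.

We first show that $s_k\to0$. The accepted steps tend to zero, so we may assume that infinitely many steps are rejected. Fix $\varepsilon>0$. For large $k$, a doubling iteration has $\delta_{k+1}=2|x^{k+1}-x^k|<\varepsilon$. Other iterations do not increase the radius, and each rejection divides it by at least four. Hence $\delta_k<\varepsilon$ for all large $k$.

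The constants in the estimates below do not depend on the iteration. For large $k$ and $y$ near $\bar x$,

$$P_\alpha(y)-L_k(y)=O(|y-x^k|^2),\qquad \varphi_k(y)-L_k(y)=O(|y-x^k|^2).\tag{6.2}$$

Set $\chi_k:=\min\{|v|_*:v\in\partial L_k(y^k)\}$. Since $\partial L_k(y^k)=\nabla f(x^k)+g'(x^k)^TU_\alpha(z^k)$, we must show that $\chi_k=O(s_k)$.

By optimality there is $v\in\partial L_k(y^k)$ such that $\nu:=-v-H_k(y^k-x^k)$ is normal to the trust region at $y^k$. If $s_k<\delta_k$, then $\nu=0$ and $\chi_k=O(s_k)$. In all cases, convexity of $L_k$ gives

$$s_k|\nu|_*=\nu^T(y^k-x^k)\le L_k(x^k)-L_k(y^k)+O(s_k^2)=\Delta_k+O(s_k^2).$$

Therefore

$$\chi_k\le\Delta_k/s_k+O(s_k).\tag{6.3}$$

If $\rho_k\le\frac34$, then $\Delta_k/4\le P_\alpha(y^k)-\varphi_k(y^k)=O(s_k^2)$. Hence $\chi_k=O(s_k)$ at every iteration that is not doubling.

Now let $k$ be a doubling iteration, and let $j<k$ be the last iteration that is not. Since $s_k\to0$, infinitely many iterations are not doubling, so $j$ exists for large $k$ and tends to infinity with $k$. We have $\delta_i=2^{i-k}s_k$ for $j<i\le k$, and $s_j\le4\delta_{j+1}\le4s_k$. Hence $x^j$, $y^j$, $x^k$, and $y^k$ lie within $O(s_k)$ of one another, and $\chi_j=O(s_k)$.

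Whether or not $y^j$ was accepted, $P_\alpha(x^k)\le P_\alpha(x^{j+1})\le P_\alpha(y^j)$. By (6.2) and the convexity of $L_j$,

$$\begin{aligned}P_\alpha(y^k)&\ge L_j(y^k)-O(s_k^2)\\&\ge L_j(y^j)-\chi_j|y^k-y^j|-O(s_k^2)\\&\ge P_\alpha(y^j)-O(s_k^2)\\&\ge P_\alpha(x^k)-O(s_k^2).\end{aligned}$$

As $\rho_k>\frac34$, it follows that $\Delta_k=O(s_k^2)$. Now (6.3) proves (6.1). The last assertion follows from Theorem 3.1. □

*Remarks.* (1) By Lemma 2.1, $g'(x^k)^Tu^k$ is normal to $L\Omega(x^k,\hat r^k)$ at $y^k$. Thus (6.1) gives the convergence of the projected gradients required in [3, (7.1)], without assuming that $s_k<\delta_k$.

(2) At a nondegenerate point satisfying LI, the condition $\alpha<\hat\alpha$ is automatic.

(3) Returning to the last iteration at which the radius failed to grow is a standard device in the smooth theory [5].

### 6.2. The relaxed SQP subproblem

The endpoints of the window depend on $\bar x$, and we give no rule for choosing $\alpha$ in advance. The SQP framework of [3, §7.1] reaches the window without such a choice. Without its trust region and error terms, its subproblem is

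$$\min_y\ \nabla f(x^k)^T(y-x^k)+\tfrac12(y-x^k)^TH_k(y-x^k)\quad\text{subject to}\quad\operatorname{dist}(z|K)\le\kappa_k,\tag{6.4}$$

where $z=g(x^k)+g'(x^k)(y-x^k)$ and $\kappa_k>0$. As in classical penalty methods, a relaxation that dominates the linearization error selects multipliers of least norm.

**THEOREM 6.2.** *Under the assumptions of this section, let the MFCQ hold at $\bar x$ and let $y^k$ be stationary for* (6.4). *Suppose that $x^k\to\bar x$, $y^k\to\bar x$, and*

$$|x^k-\bar x|\,\big(|x^k-\bar x|+|y^k-x^k|\big)=o(\kappa_k).\tag{6.5}$$

*If the window is nonempty, then $A^k=I$ for all large $k$. In particular, this holds for every scaling if $\Lambda$ is series–parallel and the norm is $\ell_p$ with $1<p<\infty$.*

*Proof.* By (6.5), $y=\bar x$ satisfies the constraint in (6.4) strictly for large $k$. Hence there are $\alpha_k\ge0$ and $u^k\in U_{\alpha_k}(z^k)$ such that

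$$\nabla f(x^k)+H_k(y^k-x^k)+g'(x^k)^Tu^k=0,\qquad (u^k)^Tz^k=\alpha_k\kappa_k\ge\kappa_k\|u^k\|_* .$$

By Lemma 2.1, $\operatorname{supp}u^k\subset A^k\subset I$ for large $k$. The MFCQ then implies that $\{u^k\}$ is bounded. It suffices to show that each cluster point is strict.

Pass to a subsequence with $u^k\to u\in\Lambda$. Let $\bar u$ be a multiplier of least dual norm, and set $v:=(\bar u-u)/2$. Then $u^k+v\ge0$ for large $k$, because $v_i\ge0$ when $u_i=0$, and $u_i+v_i>0$ when $u_i>0$. By (2.2), $(u^k+v)^Tz^k\le\kappa_k\|u^k+v\|_*$. Therefore

$$v^Tz^k\le\kappa_k\big(\|u^k+v\|_*-\|u^k\|_*\big).$$

The function $v^Tg$ and its gradient vanish at $\bar x$, so (6.5) gives $v^Tz^k=o(\kappa_k)$. Dividing by $\kappa_k$ and taking limits yields

$$\|u\|_*\le\|(u+\bar u)/2\|_*\le\tfrac12(\|u\|_*+\bar\alpha).$$

Thus $\|u\|_*=\bar\alpha<\hat\alpha$, and $u$ is strict. The last statement follows from Theorem 5.1, since a series–parallel $\Lambda$ contains a strict multiplier. □

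## Appendix A

We prove Theorem 4.1. Let $\psi$ be a nonconstant monotone function from the subsets of $I$ to $\{0,1\}$. A *minterm* is a minimal set $R$ with $\psi(R)=1$. A *maxterm* is a minimal set $T$ with $\psi(I\setminus T)=0$.

**THEOREM A.1** (Gurvich [10]; see also [11]). *The function $\psi$ can be written as a formula in AND and OR in which each variable occurs at most once if and only if every minterm meets every maxterm in exactly one element.*

*Proof of Theorem* 4.1. Let $V$ be the span of $\{a_i:i\in I\}$. By the MFCQ, every $a_i$ is nonzero, the cone $N$ is pointed, and $\Lambda$ is bounded.

Call $R\subset I$ a *route* if it is minimal with $b\in N_R$. By Carathéodory's theorem, the vectors $a_i$, $i\in R$, are independent. So there is a unique multiplier $u^R$ with support $R$. These multipliers are exactly the vertices of $\Lambda$, and $\Lambda$ is their convex hull. Since a strict multiplier exists, every index in $I$ lies in a route.

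For each facet $F$ of $N$, let $\lambda_F$ be the linear functional on $V$ that vanishes on $F$ and has $\lambda_F(b)=1$. It is well defined and nonnegative on $N$ because $b\in\operatorname{ri}N$. If $\dim V=1$, the only facet is $\{0\}$. Call

$$C_F:=\{i\in I:\lambda_F(a_i)>0\}$$

a *cut*. The facets of a pointed cone have intersection $\{0\}$, so every index in $I$ lies in a cut.

*Step* 1. *Each route $R$ meets each cut $C=C_F$ in exactly one index.* For $i\in R\cap C$ set $\theta_i:=u_i^R\lambda_F(a_i)>0$. Applying $\lambda_F$ to $b=\sum u^R_ia_i$ gives

$$\sum_{i\in R\cap C}\theta_i=1.\tag{A.1}$$

In particular, $R\cap C\neq\emptyset$.

The vectors $a_j$, $j\in I\setminus C$, generate $F$ and so span $\ker\lambda_F$. Extend $R\setminus C$ to a set $Q\subset I\setminus C$ that indexes a basis of $\ker\lambda_F$. For $i\in R\cap C$, the set $Q\cup\{i\}$ indexes a basis of $V$. Let $v^i$ be the element of $M$ with support in $Q\cup\{i\}$. Its $i$th component is $1/\lambda_F(a_i)$. Since $v^i$ is basic, the hypothesis gives $v^i\in\Lambda$.

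The vector $\sum\theta_iv^i$ lies in $M$ and agrees with $u^R$ on $C$. Their difference is supported in $Q$ and is a linear relation among the $a_j$, so it is zero. Therefore

$$u^R=\sum_{i\in R\cap C}\theta_iv^i .$$

The $v^i$ are distinct points of $\Lambda$, and $u^R$ is a vertex. Hence the sum has only one term.

*Step* 2. *After a scaling, the vertices of $\Lambda$ are the indicator vectors of the routes.* Given $i\in I$, fix a cut $C_F$ containing $i$ and set $c_i:=1/\lambda_F(a_i)$. By Step 1 and (A.1), $u_i^R=c_i$ for every route $R$ containing $i$.

*Step* 3. *The routes are the paths of a series–parallel network.* Set $\psi(J):=1$ if $b\in N_J$, and $\psi(J):=0$ otherwise. This function is monotone, and it is nonconstant because $b\ne0$. Its minterms are the routes.

If $J$ misses a cut $C_F$, then $N_J\subset F$ and $\psi(J)=0$. If $J$ meets every cut, then $\sum_{i\in J}a_i$ lies on no facet and so belongs to $\operatorname{ri}N$. In that case $\psi(J)=1$ by Lemma 4.1. Thus $\psi(I\setminus T)=0$ exactly when $T$ contains a cut, and every maxterm is a cut.

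By Step 1 and Theorem A.1, $\psi$ has a formula in which each variable occurs at most once. Each does occur, since each lies in a minterm. Replace each variable by an arc, each AND by a series composition, and each OR by a parallel composition. The resulting network $G$ has arc set $I$, and its paths from source to sink are the minterms of $\psi$. By Step 2,

$$\Lambda=\{(c_i\phi_i)_{i\in I}:\phi\in\Phi(G)\}.\qquad\square$$

*Remark.* The hypothesis of Theorem 4.1 says that every vertex of the arrangement of hyperplanes $\{u_i=0\}$ in $M$ belongs to $\Lambda$. The theorem is thus closely related to Zaslavsky's count of bounded regions by the beta invariant [18], and to Brylawski's theorem that this invariant equals one exactly for series–parallel matroids [2]. The argument above also gives the orientation and the scaling directly.
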